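# Algorithms for Linear Equations with Min and Max Operators Beyond Absolute Halting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear equations with min and max operators (LEMMs) under the halting condition. For this class, the guarantees of Chatterjee et al. [2026] are exponential in the number of min and max states. We give a deterministic exact algorithm with running time $L^{O(h+1)}$, where $L$ is the input length and $h$ is a structural parameter, the elimination depth. No spectral gap is assumed.

First, we show that halting LEMMs are polynomially equivalent to P-matrix linear complementarity problems. Then, we show that the systems with $h=0$ are recognized and solved in polynomial time. They strictly contain the absolutely halting LEMMs and include systems on which value iteration cycles. Finally, we bound $h$ in terms of a dependency graph. This gives quasi-polynomial time for bounded treewidth and time $L^{O(\sqrt n)}$ for planar graphs. The unrestricted worst case is not improved.

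## 1 Introduction

**Optimization problem.** An LEMM has states $[n]=S_{\min}\sqcup S_{\max}\sqcup S_{\rm aff}$, nonempty neighbor sets $\mathcal N(i)\subseteq[n]$, and rational data $\mathbf q_k,b_k$. The task is to find $\mathbf x\in\mathbb R^n$ with

$$
\begin{cases}
x_i=\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\
x_j=\max_{l\in\mathcal N(j)}x_l, & j\in S_{\max},\\
x_k=\mathbf q_k^{\mathsf T}\mathbf x+b_k, & k\in S_{\rm aff}.
\end{cases}\tag{1}
$$

**Baseline: policy and value iteration.** Chatterjee et al. [2026] analyze three nested classes: non-negative halting (Class I), absolutely halting (Class II), and general halting (Class III). Value Iteration (VI) converges on Class II, possibly at an exponentially slow rate, and can cycle on Class III. For Class III, their Theorem 6 bounds the linear-system evaluations of Simple Policy Iteration by $\prod_i|\mathcal N(i)|$. A randomized variant needs at most $\prod_i(|\mathcal N(i)|+1)/2$ in expectation. They ask for subexponential algorithms for Classes II and III.

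**Related algorithms.** The extremal-prices search of OpenAI [2026] finds fixed points of maximum-norm contractions in polynomial time; see Lu et al. [2026] and Asadi et al. [2026]. Together with the rescaling of Chatterjee et al. [2026], it already places Class II in polynomial time, so we do not claim that case as new.

For the P-matrix linear complementarity problem (P-LCP) of order $n$, there are a deterministic bound of about $1.61^n$ [Szabó and Welzl, 2001] and a randomized bound of about $1.42^n$ [Fearnley et al., 2020]. Interior-point methods run in time polynomial in the handicap, which can be exponentially large [Ma et al., 2026]. Tridiagonal and Hessenberg instances are solvable in polynomial time [Gärtner and Sprecher, 2012].

**Our Contributions.** The results are summarized in Fig. 1.

1. **Equivalence.** Class III is polynomially equivalent to P-LCP. This holds even for instances whose absolute spectral radius is at most $1+\varepsilon$ (Theorem 3).
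2. **Preconditionable LEMMs.** One linear program decides whether a linear preconditioner makes VI a maximum-norm contraction. If it does, the system is solved in polynomial time (Theorem 4). This covers Class II, all halting LEMMs with a linear potential, and all halting LEMMs with at most two min or max states (Theorem 5).
3. **General halting LEMMs.** Every halting LEMM is solved deterministically in time $L^{O(h+1)}$ (Theorem 7). Here $h$ counts the nested variables that must be frozen before the remaining pieces are preconditionable.

| Halting LEMMs | Deterministic time | Reference |
|---|---|---|
| Preconditionable (strictly contains Class II) | $L^{O(1)}$ | Thms. 4, 5 |
| Feedback vertex set of size $k$ | $L^{O(k+1)}$ | Cor. 8 |
| Treewidth $t$ | $L^{O((t+1)\log n)}$ | Cor. 8 |
| Planar | $L^{O(\sqrt n)}$ | Cor. 8 |
| Elimination depth $h$ | $L^{O(h+1)}$ | Thm. 7 |

Figure 1: *Guarantees of this paper. Graph parameters refer to the graph $G_{\mathbf R}$ of Section 5.1.*

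**Origin of the techniques.** Our preconditioning condition extends the hidden row diagonally dominant matrices of Johnson and Tsatsomeros [1995], which Morris [2003] recognized by linear programming. The treatment of potentials adapts the theory of hidden Minkowski matrices [Morris and Lawrence, 1989]. The hardness reduction uses the diagonal stabilization of Fisher and Fuller [1958]. Nested bisection was used for stochastic games by Auger et al. [2014] and Chatterjee et al. [2023], and for contractions by Fearnley et al. [2020]. Here we use it for Bellman operators that are neither monotone nor contractive.

## 2 Preliminaries

### 2.1 Basic Notation

We write (1) as $\mathbf x=\mathcal T(\mathbf x)$, and let $L\ge n$ be its encoding length. A policy selects one neighbor at each min or max state and turns $\mathcal T$ into an affine map $\mathbf x\mapsto\mathbf Q\mathbf x+\mathbf b$. Let $\mathcal Q$ be the set of these matrices, and let $\varrho$ denote the spectral radius.

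The LEMM is *halting* if $\varrho(\mathbf Q)<1$ for all $\mathbf Q\in\operatorname{conv}(\mathcal Q)$. It is *absolutely halting* if $\varrho(|\mathbf Q|)<1$ for all $\mathbf Q\in\mathcal Q$.

A P-matrix is a square matrix whose principal minors are all positive. Given a P-matrix $\mathbf A$ and a vector $\mathbf p$, P-LCP asks for $\mathbf x$ with $\min\{x_i,(\mathbf A\mathbf x+\mathbf p)_i\}=0$ for all $i$.

### 2.2 Row Systems

We use a format that is closed under changes of variables. A *row system* gives each state $i$ an operator $\operatorname{op}_i\in\{\min,\max\}$ and a finite nonempty set $A_i$ of rational pairs $(\mathbf m,\beta)$. Its equations are

$$
F_i(\mathbf x):=\operatorname{op}_i\{\mathbf m^{\mathsf T}\mathbf x-\beta:(\mathbf m,\beta)\in A_i\}=0,\qquad i\in[n].
$$

We call the vectors $\mathbf m$ the *rows of state $i$*. Let $\mathcal M$ be the set of matrices whose $i$-th row is a convex combination of the rows of state $i$. The system is *regular* if every matrix in $\mathcal M$ is nonsingular. Regularity depends on neither the operators nor the offsets.

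An LEMM gives the row system $F(\mathbf x)=\mathbf x-\mathcal T(\mathbf x)$, with $\mathcal M=\mathbf I-\operatorname{conv}(\mathcal Q)$. Hence halting LEMMs are regular.

**Proposition 1.** *For every row system and all $\mathbf x,\mathbf x'$, there is $\mathbf M\in\mathcal M$ with $F(\mathbf x)-F(\mathbf x')=\mathbf M(\mathbf x-\mathbf x')$. If the system is regular, then $F$ is a bijection of $\mathbb R^n$.*

*Proof.* The difference $F_i(\mathbf x)-F_i(\mathbf x')$ lies between the least and the greatest value of $\mathbf m^{\mathsf T}(\mathbf x-\mathbf x')$ over the rows of state $i$. This proves the first claim.

Under regularity, compactness of $\mathcal M$ gives $c>0$ with $\|F(\mathbf x)-F(\mathbf x')\|\ge c\|\mathbf x-\mathbf x'\|$. So $F$ is injective and has a closed image. The image is open by invariance of domain, and therefore equals $\mathbb R^n$. □

### 2.3 Contractions and Exact Recovery

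**Proposition 2** (OpenAI 2026; stated as in Lu et al. 2026, Lemma 4)**.** *Let $f:[-1,1]^d\to[-1,1]^d$ be nonexpansive in the maximum norm and given by a dyadic evaluation oracle. A dyadic point $\boldsymbol\zeta$ with $\|f(\boldsymbol\zeta)-\boldsymbol\zeta\|_\infty\le2^{-q}$ can be found deterministically in bit time polynomial in $d$ and $q$. Only polynomially many bits of accuracy are requested from the oracle.*

When bounding bit sizes, we first multiply all pairs $(\mathbf m,\beta)$ by a common denominator. Let $K\ge1$ bound the absolute values of the resulting integers, and put $\Delta=(n+1)!\,K^{n+1}$. Then $\Delta$ bounds the absolute value of every minor of the matrix with rows $(\mathbf m^{\mathsf T},\beta)$, and $\log\Delta$ is polynomial in the input length.

By Cramer's rule, the coordinates of the solution of a regular system have denominators at most $\Delta$. Continued fractions recover such a number, in polynomial time, from any approximation with error below $1/(2\Delta^2)$.

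## 3 Equivalence of Class III and P-LCP

We first determine what an algorithm for all of Class III would have to solve. Call an LEMM *freezable* if $\mathbf I-\mathbf Q$ is a P-matrix for every $\mathbf Q\in\mathcal Q$. Section 5.1 explains the name.

**Theorem 3** (Equivalence of Class III and P-LCP)**.**

1. *Solving halting LEMMs reduces in polynomial time to P-LCP.*
2. *Given a P-LCP of order $n$ and a rational $\varepsilon>0$, one can construct in polynomial time an equivalent halting, freezable LEMM with $3n$ states and $\max_{\mathbf Q\in\mathcal Q}\varrho(|\mathbf Q|)\le1+\varepsilon$.*

The proof is in Section A. The second reduction updates the coordinates at widely separated speeds, which makes all mixed policies stable at once.

**Algorithmic implications.** Relaxing the threshold $1$ in the definition of Class II, even by an exponentially small amount, admits all of P-LCP. We therefore enlarge Class II in a different way, by changing the iteration.

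## 4 Algorithms for Preconditionable LEMMs

### 4.1 Preconditioned Value Iteration

A row system is *preconditionable* if there is a matrix $\mathbf X\in\mathbb R^{n\times n}$ such that

$$
(\mathbf m^{\mathsf T}\mathbf X)_i-\sum_{j\ne i}\bigl|(\mathbf m^{\mathsf T}\mathbf X)_j\bigr|\ge1
\quad\text{for every state $i$ and every row $\mathbf m$ of $i$.}\tag{2}
$$

Given such an $\mathbf X$, let $1/\eta$ be the largest diagonal entry $(\mathbf m^{\mathsf T}\mathbf X)_i$ appearing in (2). For an LEMM, *preconditioned VI* is the update

$$
\mathbf u^{(t+1)}=\mathbf u^{(t)}+\eta\,\mathbf X\bigl(\mathcal T(\mathbf u^{(t)})-\mathbf u^{(t)}\bigr).\tag{3}
$$

**Example 1** (A system on which VI cycles)**.** Consider Example 3 of Chatterjee et al. [2026]. After substituting its affine states, state 1 has rows $(1.9,-1.8)$ and $(0.5,-1.5)$, and state 2 has rows $(0.5,1)$ and $(0.25,1.25)$. Take

$$
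\mathbf X=\begin{bmatrix}4&4\\-1&1\end{bmatrix}.
$$

The four rows become $(9.4,5.8)$, $(3.5,0.5)$, $(1,3)$ and $(-0.25,2.25)$, so (2) holds.

**Theorem 4** (Algorithmic Guarantees for Preconditionable Systems)**.**

1. ***Recognition:*** *Preconditionability is decidable in polynomial time, and $\mathbf X$ is computed when it exists.*
2. ***Convergence:*** *A preconditionable system has a unique solution $\mathbf x^*$. For an LEMM, the iterates (3) satisfy*
$$\|\mathbf X^{-1}(\mathbf u^{(t)}-\mathbf x^*)\|_\infty\le(1-\eta)^t\,\|\mathbf X^{-1}(\mathbf u^{(0)}-\mathbf x^*)\|_\infty .$$
3. ***Exact solution:*** *The vector $\mathbf x^*$ is computable in deterministic polynomial time.*

The number $\eta$ may be exponentially small, so part 3 applies Proposition 2 instead of running the iteration. The proof is in Section B.

### 4.2 Extent of the Class

A halting LEMM *has a linear potential* if there is a vector $\mathbf c$ with the following property. For each min or max state $i$, the number $\mathbf c^{\mathsf T}(\mathbf I-\mathbf Q)^{-1}\mathbf e_i$ is nonzero and has the same sign for all $\mathbf Q\in\mathcal Q$. In such a system, the local comparison at $i$ determines whether a switch at $i$ raises or lowers $\mathbf c^{\mathsf T}\mathbf x$. The coefficients themselves may have any signs.

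**Theorem 5.** *The following LEMMs are preconditionable:*

1. *every absolutely halting LEMM;*
2. *every halting LEMM with a linear potential;*
3. *every halting LEMM with at most two min or max states.*

The proof is in Section B. By part 3, the original six-state system of Example 1 is preconditionable. It lies outside Class II because VI cycles on it, so the inclusion in part 1 is strict.

## 5 Algorithms for General Halting LEMMs

Not every P-matrix is hidden row diagonally dominant [Morris, 2003], so preconditioning alone does not suffice. We now combine it with bisection on individual variables.

### 5.1 Freezing a Variable

To *freeze* state $i$ is to replace its equation by $x_i=\tau$. This can destroy solvability.

**Example 2** (Failure of freezing)**.** The system $x_1=-x_1-x_2$, $x_2=x_1+x_2$ is halting, since $\mathbf Q^2=\mathbf O$. After freezing $x_1=1$, it has no solution.

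We avoid this by choosing suitable coordinates. A rational matrix $\mathbf R$ is a *reference* for an LEMM if the row system stays regular when the $i$-th row of $\mathbf I-\mathbf R$ is added to the rows of state $i$, for all $i$ simultaneously. There are two basic cases.

- **Any halting LEMM.** Every policy matrix $\mathbf R\in\mathcal Q$ is a reference, because it adds no new rows.
- **Freezable LEMMs.** Here $\mathbf R=\mathbf O$ is a reference. By multilinearity in the rows, each relevant determinant is a convex combination of principal minors of matrices $\mathbf I-\mathbf Q$, where the empty minor is $1$.

An LEMM is freezable whenever all principal submatrices of its policy matrices have spectral radius below one. This holds, for instance, if each policy matrix contracts some weighted $\ell_p$-norm, even when $p$ and the weights depend on the policy.

Given a reference, substitute $\mathbf w=(\mathbf I-\mathbf R)\mathbf x$. The rows become $\mathbf m^{\mathsf T}(\mathbf I-\mathbf R)^{-1}$, and the new system stays regular when $\mathbf e_i$ is added to the rows of each state $i$. From here on, $F$ denotes this transformed system.

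The *dependency graph* $G_{\mathbf R}$ has an arc $i\to j$, for $j\ne i$, if some transformed row of state $i$ has a nonzero $j$-th entry.

- For $\mathbf R=\mathbf O$, it is the graph of the equations (1).
- For $\mathbf R\in\mathcal Q$, affine states have no outgoing arcs and can be omitted.

As an example, take a halting instance of the ecosystem model $\mathbf x=\max\{\mathbf W\mathbf x+\mathbf b,\mathbf 0\}$ of Chatterjee et al. [2025]. If $\mathbf R$ selects $0$ everywhere, then $G_{\mathbf R}$ restricted to the max states is the graph of $\mathbf W$.

For $U\subseteq[n]$, the *subsystem on $U$* keeps the equations in $U$ and freezes all other variables at arbitrary values.

**Lemma 6** (Monotonicity after freezing)**.** *Every subsystem has a unique solution. For $i\in U$, let $\mathbf w(\tau)$ solve the subsystem on $U\setminus\{i\}$, with $w_i=\tau$ and the values outside $U$ held fixed. Then $\tau\mapsto F_i(\mathbf w(\tau))$ is strictly increasing.*

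### 5.2 Freeze and Precondition

Whether the subsystem on $U$ is preconditionable does not depend on the frozen values. Define the *elimination depth* $h(U)$ by the first rule that applies:

1. If the subsystem on $U$ is preconditionable, then $h(U)=0$.
2. If $G_{\mathbf R}[U]$ is not strongly connected, then $h(U)$ is the maximum of $h$ over its strongly connected components.
3. Otherwise, $h(U)=1+\min_{i\in U}h(U\setminus\{i\})$.

Singletons fall under rule 1 (Section C). We write $h=h([n])$.

**Algorithm 1** Freeze and Precondition, $\mathsf{FP}(U)$

**Require:** values of all variables outside $U$.

1. If the subsystem on $U$ is preconditionable, solve it by Theorem 4 and return.
2. If $G_{\mathbf R}[U]$ is not strongly connected, order its strongly connected components so that arcs between them point to earlier components. Call $\mathsf{FP}$ on each in turn, freezing each result, and return.
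3. Choose $i\in U$ minimizing $h(U\setminus\{i\})$. Bisect on the sign of $F_i(\mathbf w(\tau))$, computing $\mathbf w(\tau)$ by $\mathsf{FP}(U\setminus\{i\})$.
4. Recover the exact root $\tau^*$ by continued fractions, and return $\mathbf w(\tau^*)$.

**Theorem 7** (Algorithmic Guarantees for Class III)**.** *Consider a halting LEMM and a reference $\mathbf R$, for example any policy matrix, of total encoding length $L$. Then $\mathsf{FP}$ computes the exact solution deterministically in $L^{O(h+1)}$ bit operations. Neither $h$ nor a decomposition needs to be supplied.*

**Corollary 8.** *In Theorem 7, for $n\ge2$, the running time is:*

1. *$L^{O(k+1)}$ if $G_{\mathbf R}$ has a directed feedback vertex set of size $k$;*
2. *$L^{O((t+1)\log n)}$ if the undirected graph underlying $G_{\mathbf R}$ has treewidth $t$;*
3. *$L^{O(\sqrt n)}$ if that graph is planar.*

*The same bounds hold for P-LCP in terms of the graph of its matrix. In particular, P-LCPs of constant bandwidth are solvable in quasi-polynomial time.*

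The proofs are in Section C. For comparison, on systems with $N$ binary min or max states, the two bounds of Chatterjee et al. [2026, Theorem 6] are $2^N$ and $1.5^N$, whatever the graph.

## 6 Discussion and Limitation

Polynomial-time solvability extends beyond absolute halting, and it does not require VI or policy iteration to converge. For general halting systems, the cost of our algorithm is governed by the elimination depth rather than by the number of policies.

We fall short of a polynomial or subexponential algorithm for all of Class III. We have no sublinear bound on $h$ in general, and for large $h$ our bound is worse than that of Simple Policy Iteration. Running both algorithms in parallel achieves the better of the two bounds. By Theorem 3, a polynomial algorithm for Class III would place P-LCP in polynomial time.

A second limitation is that, for a system that is not freezable, $G_{\mathbf R}$ can be denser than the graph of (1). We do not know whether bounded treewidth of the original graph suffices in that case.

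## A Missing Proofs for Equivalence

*Proof of Theorem 3.* **(1)** The generalized LCP asks for $\mathbf z$ such that, for each $i$, the minimum of $z_i$ and the affine functions in the $i$-th block is zero. A *representative matrix* takes the linear part of one function from each block. If all representative matrices are P-matrices, the problem reduces in polynomial time to P-LCP [Borzechowski et al., 2024].

Fix $\mathbf Q_0\in\mathcal Q$. Let $\mathbf S$ be diagonal, with $S_{ii}=-1$ for $i\in S_{\min}$ and $S_{ii}=1$ otherwise. Substitute
$$\mathbf z=\mathbf S\bigl((\mathbf I-\mathbf Q_0)\mathbf x-\mathbf b\bigr).$$
Then $S_{ii}(\mathbf x-\mathcal T(\mathbf x))_i$ is a minimum of affine functions of $\mathbf z$, one of which is $z_i$. Take all these functions as the $i$-th block.

The representative matrices are $\mathbf S(\mathbf I-\mathbf Q)(\mathbf I-\mathbf Q_0)^{-1}\mathbf S$ for $\mathbf Q\in\mathcal Q$. The principal minor on a set $U$ equals $\det(\mathbf I-\mathbf Q')/\det(\mathbf I-\mathbf Q_0)$, where $\mathbf Q'$ follows $\mathbf Q$ on $U$ and $\mathbf Q_0$ elsewhere. Both determinants are positive, because both policy matrices have spectral radius below one.

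**(2)** Scale the P-LCP $(\mathbf A,\mathbf p)$ to integer data. Compute $\Delta\ge1$ of polynomial length bounding all principal minors of $\mathbf A$. Choose a rational $\gamma>0$ of polynomial length with
$$n2^n\Delta\gamma<1\qquad\text{and}\qquad\gamma^2\|\mathbf A\|_\infty\le\varepsilon.$$
Consider the LEMM

$$
x_i=\max\{y_i,z_i\},\qquad y_i=x_i-\gamma^{2i}x_i,\qquad z_i=x_i-\gamma^{2i}(\mathbf A\mathbf x+\mathbf p)_i .
$$

After substituting $y_i$ and $z_i$, the first equation reads $\min\{x_i,(\mathbf A\mathbf x+\mathbf p)_i\}=0$. Every absolute row sum of a policy matrix is at most $1+\varepsilon$, which bounds $\varrho(|\mathbf Q|)$.

*Halting.* Let $\mathbf Q\in\operatorname{conv}(\mathcal Q)$ give weight $\theta_i$ to $z_i$. Put
$$\mathbf H=\operatorname{diag}(\gamma^{2i}),\qquad \boldsymbol\Theta=\operatorname{diag}(\theta_i),\qquad \mathbf B=\mathbf I-\boldsymbol\Theta+\boldsymbol\Theta\mathbf A.$$
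The system is bipartite, and the two-step transition matrix on the $x$-states is $\mathbf I-\mathbf H\mathbf B$. Hence $\varrho(\mathbf Q)^2=\varrho(\mathbf I-\mathbf H\mathbf B)$.

Each principal minor of $\mathbf B$ is a convex combination of principal minors of $\mathbf A$, including the empty one, and so lies in $[1,\Delta]$. Therefore

$$
\det(\lambda\mathbf I-\mathbf H\mathbf B)=\sum_{k=0}^n(-1)^kc_k\lambda^{n-k},
\qquad \gamma^{k(k+1)}\le c_k\le2^n\Delta\,\gamma^{k(k+1)}.
$$

Evaluate this polynomial at $\lambda_j=\gamma^{2j+1}$ for $j=0,\dots,n$. The power of $\gamma$ in the $k$-th term is
$$k(k+1)+(2j+1)(n-k)=(k-j)^2+E_j,\qquad E_j=(2j+1)n-j^2 .$$
The term $k=j$ has magnitude at least $\gamma^{E_j}$. The other terms have total magnitude at most $n2^n\Delta\gamma^{E_j+1}<\gamma^{E_j}$.

So the polynomial has sign $(-1)^j$ at $\lambda_j$, and all its $n$ roots lie in $(0,\gamma)$. It follows that $\varrho(\mathbf I-\mathbf H\mathbf B)<1$.

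*Freezability.* Take a principal submatrix of $\mathbf I-\mathbf Q$ with $\mathbf Q\in\mathcal Q$. Its $y$- and $z$-states form an identity block. Eliminate that block. The row of a retained state $x_i$ becomes the restricted row of $\mathbf H\mathbf B$ if its selected neighbor was retained, and a unit row otherwise. The determinant is thus a principal minor of $\mathbf H\mathbf B$, which is positive. □

## B Missing Proofs for Preconditionable LEMMs

*Proof of Theorem 4.* **(1)** Introduce a variable bounding each absolute value in (2). This gives a linear program of polynomial size. If it is feasible, a rational $\mathbf X$ of polynomial length is found in polynomial time.

**(2)** Inequality (2) is preserved by convex combinations of the rows of a state. Hence $\mathbf M\mathbf X$ is strictly row diagonally dominant for every $\mathbf M\in\mathcal M$. In particular, $\mathbf X$ is invertible and the system is regular.

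Define $\Phi(\boldsymbol\xi)=\boldsymbol\xi-\eta F(\mathbf X\boldsymbol\xi)$. By Proposition 1,
$$\Phi(\boldsymbol\xi)-\Phi(\boldsymbol\xi')=(\mathbf I-\eta\mathbf M\mathbf X)(\boldsymbol\xi-\boldsymbol\xi')$$
for some $\mathbf M\in\mathcal M$. Since $\eta(\mathbf M\mathbf X)_{ii}\le1$, the $i$-th absolute row sum of this matrix is

$$
1-\eta(\mathbf M\mathbf X)_{ii}+\eta\sum_{j\ne i}|(\mathbf M\mathbf X)_{ij}|\le1-\eta .
$$

Thus $\Phi$ is a $(1-\eta)$-contraction in the maximum norm, with fixed point $\mathbf X^{-1}\mathbf x^*$. Update (3) is the iteration of $\Phi$ under the substitution $\mathbf u=\mathbf X\boldsymbol\xi$.

**(3)** Let $r=\max\{1,\|F(\mathbf 0)\|_\infty\}$. If $\|\boldsymbol\xi\|_\infty\le r$, then $\|\Phi(\boldsymbol\xi)\|_\infty\le(1-\eta)r+\eta r=r$. So $f(\boldsymbol\zeta)=\Phi(r\boldsymbol\zeta)/r$ is a $(1-\eta)$-contraction of $[-1,1]^n$, and it can be evaluated exactly in polynomial time.

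Proposition 2 returns $\boldsymbol\zeta$ with residual at most $2^{-q}$, so
$$\|r\mathbf X\boldsymbol\zeta-\mathbf x^*\|_\infty\le r\|\mathbf X\|_\infty2^{-q}/\eta .$$
A polynomial $q$ makes this smaller than $1/(2\Delta^2)$. Continued fractions then recover $\mathbf x^*$. □

For the next proof, let $C=S_{\min}\cup S_{\max}$. Let $V$ be the subspace on which the rows of all affine states vanish. In a halting LEMM these rows are independent, so $\dim V=|C|$.

**Lemma 9** (Affine states can be ignored)**.** *Consider a halting LEMM. Suppose a matrix $\mathbf X_C$, with columns in $V$ indexed by $C$, satisfies (2) for all $i\in C$. Then the LEMM is preconditionable.*

*Proof.* Fix $\mathbf Q_0\in\mathcal Q$. For each affine state $k$, add the column $\delta(\mathbf I-\mathbf Q_0)^{-1}\mathbf e_k$. The row of an affine state $k$ is mapped to $\delta\mathbf e_k^{\mathsf T}$. The margins of the other rows decrease by $O(\delta)$. For small $\delta>0$ all margins are positive, and scaling the matrix gives (2). □

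*Proof of Theorem 5.* **(1)** Choose $\mathbf Q\in\mathcal Q$ maximizing the coordinate sum of $\mathbf v=(\mathbf I-|\mathbf Q|)^{-1}\mathbf 1$. The Neumann series gives $\mathbf v\ge\mathbf 1$.

We claim that $|\mathbf Q'|\mathbf v\le\mathbf v-\mathbf 1$ for all $\mathbf Q'\in\mathcal Q$. Otherwise, copying one violating row into $\mathbf Q$ gives a policy $\mathbf Q''$ for which $\mathbf g=|\mathbf Q''|\mathbf v+\mathbf 1-\mathbf v$ is non-negative and nonzero. Then
$$(\mathbf I-|\mathbf Q''|)^{-1}\mathbf 1-\mathbf v=(\mathbf I-|\mathbf Q''|)^{-1}\mathbf g\ge\mathbf g,$$
which contradicts maximality. The claim shows that $\mathbf X=\operatorname{diag}(\mathbf v)$ satisfies (2).

**(2)** Negate the rows of each state in $C$ whose potential sign is negative. This preserves regularity. If we find $\mathbf X_C$ for the modified rows, negating the corresponding columns gives one for the original rows.

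We may therefore assume that $\boldsymbol\lambda_{\mathbf M}^{\mathsf T}:=(\mathbf c^{\mathsf T}\mathbf M^{-1})_C$ is positive for every matrix $\mathbf M$ that selects one row per state.

For $j\in C$, Proposition 1 gives $\mathbf y_j\in V$ such that, for each $i\in C$,
$$\max\{\mathbf m^{\mathsf T}\mathbf y_j:\mathbf m\text{ is a row of }i\}=\begin{cases}1,&i=j,\\0,&i\ne j.\end{cases}$$
Let $\mathbf Y$ have these columns, and let $\mathbf Z_{\mathbf M}$ consist of the rows of $\mathbf M\mathbf Y$ indexed by $C$. Its off-diagonal entries are nonpositive. Since the affine rows vanish on $V$,
$$\boldsymbol\lambda_{\mathbf M}^{\mathsf T}\mathbf Z_{\mathbf M}=\mathbf c^{\mathsf T}\mathbf Y\qquad\text{for every selection }\mathbf M .$$

Choosing $\mathbf M$ to attain the maxima for $\mathbf y_j$ shows that $\mathbf c^{\mathsf T}\mathbf y_j=(\boldsymbol\lambda_{\mathbf M})_j>0$. So $\boldsymbol\lambda_{\mathbf M}^{\mathsf T}\mathbf Z_{\mathbf M}$ is positive for every selection. Each $\mathbf Z_{\mathbf M}$ is therefore a nonsingular M-matrix and has a non-negative inverse. In particular, the columns of $\mathbf Y$ form a basis of $V$.

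By Proposition 1 again, there is $\mathbf v$ such that the minimum of $\mathbf m^{\mathsf T}\mathbf Y\mathbf v$ over the rows of $i$ equals $1$, for every $i\in C$. For a selection $\mathbf M$ attaining these minima, $\mathbf v=\mathbf Z_{\mathbf M}^{-1}\mathbf 1$, which is positive.

Put $\mathbf X_C=\mathbf Y\operatorname{diag}(\mathbf v)$. For each row $\mathbf m$ of a state in $C$, the vector $\mathbf m^{\mathsf T}\mathbf X_C$ has nonpositive off-diagonal entries and sum at least $1$. Thus (2) holds on $C$, and Lemma 9 applies.

**(3)** Let $C=\{1,2\}$. By Proposition 1, with suitable operators and offsets, there are $\mathbf d,\mathbf d'\in V$ such that:

- every row of state 1 is at least $1$ on both $\mathbf d$ and $\mathbf d'$;
- every row of state 2 is at least $1$ on $\mathbf d$ and at most $-1$ on $\mathbf d'$.

Take the columns $(\mathbf d+\mathbf d')/2$ and $(\mathbf d-\mathbf d')/2$. The margin in (2) is $\min\{\mathbf m^{\mathsf T}\mathbf d,\mathbf m^{\mathsf T}\mathbf d'\}$ for state 1 and $\min\{\mathbf m^{\mathsf T}\mathbf d,-\mathbf m^{\mathsf T}\mathbf d'\}$ for state 2. Both are at least $1$.

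If $|C|=1$, use the single column $\mathbf d$. If $C$ is empty, no column is needed. In each case Lemma 9 applies. □

## C Missing Proofs for General Halting LEMMs

*Proof of Lemma 6.* For each $j\in U$, take a convex combination of $\mathbf e_j$ and the rows of state $j$. Complete these to an $n\times n$ matrix with the unit rows $\mathbf e_j$ for $j\notin U$. This matrix is nonsingular, and its determinant is its principal minor on $U$. So the subsystem on $U$ is regular, even with unit rows added. Proposition 1 gives a unique solution.

Now let $\tau>\tau'$ and $\mathbf d=\mathbf w(\tau)-\mathbf w(\tau')$. Then $d_i>0$, and $\mathbf d$ vanishes outside $U$. By Proposition 1, there is $\mathbf M\in\mathcal M$ with
$$(\mathbf M\mathbf d)_j=0\ \ (j\in U\setminus\{i\}),\qquad(\mathbf M\mathbf d)_i=F_i(\mathbf w(\tau))-F_i(\mathbf w(\tau')).$$

Suppose the last quantity were nonpositive. Then some convex combination of $\mathbf e_i$ and the $i$-th row of $\mathbf M$ would vanish on $\mathbf d$. Together with the rows of $\mathbf M$ in $U\setminus\{i\}$, it would form a singular matrix on $U$. This contradicts the first paragraph. □

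For $U=\{i\}$, the rows are scalars whose convex hull, together with $1$, avoids $0$. They are therefore positive, so singletons are preconditionable.

*Proof of Theorem 7.* The substitution $\mathbf w=(\mathbf I-\mathbf R)\mathbf x$ and its inverse take polynomial time. Clear denominators in the transformed system, and define $\Delta$ as in Section 2.3.

*Choosing the states.* The definition of $h$ gives a recursive test for $h(U)\le k$ that solves $n^{O(k+1)}$ linear programs. Trying $k=0,1,\dots$ finds the optimal choice in step 3 in time $L^{O(h+1)}$. These choices do not depend on the frozen values. Every set on which $\mathsf{FP}$ is called has depth at most $h$.

*Correctness.* Step 1 is correct by Theorem 4. In step 2, each component depends only on itself and on variables that are already frozen. In step 3, let $\tau^*$ be the $i$-th coordinate of the unique solution on $U$. By Lemma 6, the sign of $F_i(\mathbf w(\tau))$ is the sign of $\tau-\tau^*$, and $\mathbf w(\tau^*)$ is that solution.

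*Bit sizes.* Suppose the frozen values have common denominator $D$ and absolute values at most an integer $W\ge1$. Apply Cramer's rule to rows attaining the operators at the solution on $U$. Each coordinate of that solution has the form
$$\frac{1}{a}\Bigl(a_0+\sum_{l\notin U}a_lw_l\Bigr),$$
where $a\ne0$ is common to all coordinates, and $a,a_0,a_l$ are integers of absolute value at most $\Delta$. So the solution has common denominator $|a|D$, and its coordinates have absolute value at most $(n+1)\Delta W$.

In step 3, run binary search over the multiples of $1/(4\Delta^2D)$ in the interval $[-(n+1)\Delta W,(n+1)\Delta W]$. This determines $D\tau^*$ to within $1/(4\Delta^2)$. Since $D\tau^*$ has denominator at most $\Delta$, step 4 recovers it exactly.

Put $B=4(n+1)\Delta^2$. Freezing a probe, an exact root, or a solved component multiplies each of $D$ and $W$ by at most $B$. The frozen values of any call result from at most $n$ such operations, so $D,W\le B^n$ throughout. All numbers therefore have polynomial length. Steps 3 and 4 together make at most $P=O(n\log B)$ recursive calls.

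*Number of calls.* We claim that $\mathsf{FP}(U)$ reaches step 1's solver at most $|U|P^{h(U)}$ times. This follows by induction. In step 2 the components partition $U$ and have depth at most $h(U)$. In steps 3 and 4 the depth drops by one, and there are at most $P$ calls.

Every recursive call shrinks $U$, so the recursion has height at most $n$. Hence there are at most $n^2P^h$ calls in total, and the running time is $L^{O(h+1)}$. □

*Proof of Corollary 8.* Let $\operatorname{cr}$ denote the cycle rank of a loopless digraph. It satisfies the recursion for $h$ with rule 1 restricted to singletons, so induction gives $h\le\operatorname{cr}(G_{\mathbf R})$. For any vertex set $S$, we have $\operatorname{cr}(G)\le|S|+\operatorname{cr}(G-S)$.

1. Acyclic graphs have cycle rank $0$, so a feedback vertex set of size $k$ gives $h\le k$.
2. A graph of treewidth $t$ has a set of at most $t+1$ vertices whose removal leaves components of at most half its order. Recursing gives $h\le(t+1)\log_2n$.
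3. A planar graph has a set of $O(\sqrt n)$ vertices whose removal leaves components of order at most $2n/3$ [Lipton and Tarjan, 1979]. Recursing gives $h=O(\sqrt n)$.

Finally, a P-LCP is a row system in which $\mathbf e_i$ is already a row of state $i$. It is regular because its determinants are convex combinations of positive principal minors. The proofs of Lemma 6 and Theorem 7 use nothing more, so they apply directly, with the graph of the matrix as the dependency graph. □
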